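# On the optimal order of iterations with asynchronously evaluated partial derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott's asynchronous Newton-Schulz method for $n$ equations $F(x)=0$ lets every partial derivative be evaluated at an outdated point of its own. We ask which order of convergence can be obtained from such data. In our model $F$ is evaluated once per step, the delays are prescribed and arithmetic is free. The Jacobian is only assumed to be continuous, and nonsingular and Lipschitz at the root.

We prove a lower bound for the error of every method on every schedule. It depends on the largest $h$ such that $h$ rows of the Jacobian each contain $h$ entries which are at least $h$ steps old. For constant delays and $h\to\infty$, the logarithm of the optimal order lies between $(\frac12-o(1))\frac{\ln h}{h}$ and $(1+o(1))\frac{\ln h}{h}$, and both constants occur. For independent, identically distributed, stationary mixing delay processes with exponential or power tails, we find its exact asymptotics as $n\to\infty$.

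The Newton-Schulz method, with the iterate and the approximate inverse each updated as a whole, is optimal if all delays equal the same number $d\le n$. With exponential tails it reaches asymptotically half of the optimal logarithmic order, and with power tails it loses a power of $n$.

**Key words:** Asynchronous iterations, Newton-Schulz method, optimal order, lower bounds.

**AMS(MOS) subject classification.** 65H10, 65Y05, 65Y20.

## 1 Introduction

In [10] Pott showed that a nonlinear system $F(x)=0$ can be solved locally by an asynchronous iteration in the sense of Baudet [1] without any M-matrix hypothesis. He adjoins an approximate inverse Jacobian $X$ to the unknowns and updates the components of the pair by

$$x\leftarrow x-XF(x),\qquad X\leftarrow X(2I-BX).\tag{1}$$

The second formula is the step of Schulz [11] for inverting $B$. Each entry $B_{ij}$ is a value of $\partial_jF_i$ at its own outdated point, so the derivatives can be left to $n^2$ unsynchronized processors. We study how fast any method can converge when its derivatives arrive in this way.

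**Definition 1.1** A *schedule* $\mathcal S$ consists of $n^2$ nondecreasing sequences $s_{ij}:\mathbb N_0\to\mathbb N_0$ with $s_{ij}(k)\le k$. The *age* of the entry $(i,j)$ in step $k$ is $a_{ij}(k):=k-s_{ij}(k)$.

A *method* on $\mathcal S$ receives in step $k=0,1,\dots$ the data

$$F(y(k))\qquad\text{and}\qquad \partial_jF_i(y^{ij}(k)),\quad i,j=1,\dots,n .$$

Let $\mathcal D_k$ consist of the starting vector $x(0)$ and the data of the steps $0,\dots,k-1$. The approximation $x(k)$ and the point $y(k)$ are arbitrary Borel functions of $\mathcal D_k$, and we say that they have *date* $k$. The point $y^{ij}(k)$ is an arbitrary Borel function of $\mathcal D_{s_{ij}(k)}$ and has date $s_{ij}(k)$.

A method may remember everything and may know $\mathcal S$ in advance. Each of Pott's iterations built on (1) is a method: let $s_{ij}(k)$ be the largest index of an iterate that has entered the argument of $\partial_jF_i$ up to step $k$.

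We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for its matrix norm and $\|\cdot\|_2$ for the Euclidean and spectral norms. The next two notions are those of [10].

**Definition 1.2** A root $\xi$ of $F$ is *regular* if $F$ is $C^1$ on a ball about $\xi$, $F'(\xi)$ is nonsingular, and $\|F'(x)-F'(\xi)\|\le K_0|x-\xi|$ on that ball. The *order* of a sequence $x(k)\to\xi$ is

$$\mathcal O:=\liminf_{k\to\infty}\,(-\ln|x(k)-\xi|)^{1/k}.$$

**Definition 1.3** The *order of a method* is the supremum of all $\omega$ such that it converges with $\mathcal O\ge\omega$ to every regular root, once $|x(0)-\xi|$ is below some threshold. The threshold may depend on $F$ only through bounds for $K_0$, $\|F'(\xi)\|$, $\|F'(\xi)^{-1}\|$ and the reciprocal radius of the ball. The *optimal order* $\mathcal O^*=\mathcal O^*(\mathcal S)$ is the supremum of the orders of all methods on $\mathcal S$.

Pott's Theorems 3.1 and 3.2 give the following.

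**Theorem 1.4** *Suppose that all delays in (1) are at most $s$, and that every unknown is updated in any $t+1$ consecutive steps. If $\xi$ is a regular root, then (1) converges locally to $(\xi,F'(\xi)^{-1})$ with $\mathcal O\ge 2^{1/(2(s+t+1))}$.*

Newton's method with an asynchronously updated derivative was studied by Kung [6]. Bojańczyk [2] found an optimal method within a class of asynchronous Newton methods. Bounds on the order of all methods for one equation go back to Brent, Winograd and Wolfe [3]. More recently there are convergence rates for delayed Hessians [4], superlinear rates for cyclically relinearized equations [15], and lower bounds for delayed gradients in optimization [14].

Our subject is the pattern of delays inside the Jacobian. Theorem 3.1 bounds all methods in terms of this pattern. Theorem 3.2 shows that the Newton-Schulz method is governed by the single oldest entry, and that another method is not. Theorem 3.3 and Corollaries 3.4 and 3.5 show how closely the bounds meet.

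## 2 Algorithms with delayed partial derivatives

Both algorithms of this section request derivatives at their current approximation. In step $k$ they therefore receive the matrix $B(k)$ with

$$B(k)_{ij}=\partial_jF_i\big(x(s_{ij}(k))\big).$$

The first one is (1) with $X$ and $x$ updated alternately, as in Helfrich [5]. We denote its order by $\mathcal O_{NS}$.

**Algorithm 1: Newton-Schulz method.** Put $X(0):=B(0)^{-1}$ and

$$X(k+1):=X(k)\,(2I-B(k)X(k)),\qquad x(k+1):=x(k)-X(k+1)F(x(k)).$$

One old entry spoils $B(k)$, but values of $F$ can repair it in two ways. If every row has few old entries, a few difference quotients recover all of them. If only few rows have old entries, the error has low rank, and again a few difference quotients suffice. The following index measures what escapes both repairs. It is formed like Hirsch's citation index.

**Definition 2.1**

(i) The *largest delay* in step $k$ is $d(k):=\max_{i,j}a_{ij}(k)$.

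(ii) The *delay index* $h(k)$ is the largest $h\ge0$ such that at least $h$ rows each contain at least $h$ entries with $a_{ij}(k)\ge h$.

(iii) Step $k$ is *$(L,b)$-fresh* if at most $b$ rows contain more than $L$ entries with $a_{ij}(k)>L$.

Thus $h(k)\le\min\{n,d(k)\}$, and $h(k)\le L$ holds exactly when step $k$ is $(L,L)$-fresh.

The second algorithm combines the Vandermonde differences of Newsam and Ramsdell [8], a low rank correction, and Shamanskii's repeated use of one matrix [12]. It needs only the current ages. We write $e_i$ for the unit vectors.

**Algorithm 2: Method with repairs.** Fix integers $L,b\ge0$ and $\ell\ge1$, and repeat the following cycle. The approximation $x$ changes only at the end of a cycle.

1. In the first step $k_0$ evaluate $F(x)$ and put $\sigma:=|F(x)|$. If $\sigma=0$, keep $x$ forever. Otherwise write $D(v):=(F(x+\sigma v)-F(x))/\sigma$.
2. In the next $L$ steps compute $D(v_1),\dots,D(v_L)$, where $v_l:=(1^{l-1},2^{l-1},\dots,n^{l-1})^T$.
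3. Wait for the first $(L,b)$-fresh step $k_1\ge k_0+L$. Call an entry of $B(k_1)$ *old* if its age exceeds $L$, and a row *heavy* if it has more than $L$ old entries.
4. Form $\hat B$ from $B(k_1)$ as follows. In each row $i$ with $m\le L$ old entries, recompute these from the Vandermonde system $(\hat Bv_l)_i=D(v_l)_i$, $l=1,\dots,m$. Put $X:=\hat B^{-1}$.
5. In at most $b$ steps compute $D(Xe_i)$ for the heavy rows $i$. Let $T$ be the identity matrix with column $i$ replaced by $D(Xe_i)$ for these $i$. Put $Y:=XT^{-1}$.
6. Starting from $z_0:=x$, compute $z_{l+1}:=z_l-YF(z_l)$, and replace $x$ by $z_{2\ell}$. This takes $2\ell-1$ further steps.

For $L\in\mathbb N_0$ let $\rho_L\in(1,2]$ be the positive root of

$$\rho^{L+1}=\rho^L+1 .$$

These numbers are familiar from secant methods [9]. We have $\ln\rho_L\sim(\ln L)/L$ as $L\to\infty$, and we put $\rho_\infty:=1$. For $M\subset\mathbb N_0$ let $\operatorname{dens}M:=\liminf_k \#\{l\in M:l<k\}/k$.

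**Lemma 2.2** *Let $\lambda_0=1$ and $\lambda_{k+1}=\lambda_k+\lambda_{k-m(k)}$ with integers $0\le m(k)\le k$. Then $k+1\le\lambda_k\le2^k$, and for every $L$*

$$\liminf_{k\to\infty}\lambda_k^{1/k}\le\rho_L\,2^{\operatorname{dens}\{k\,:\,m(k)<L\}} .$$

**Proof:** The sequence increases, which gives the first assertion. Let $N(k)$ count the $l<k$ with $m(l)<L$. If $m(k)\ge L$, then $\lambda_{k+1}\le\lambda_k+\lambda_{k-L}$, and otherwise $\lambda_{k+1}\le2\lambda_k$. By induction $\lambda_k\le\rho_L^k\,2^{N(k)}$. □

## 3 Main results

**Theorem 3.1** *For every $n$ there is a probability measure $\mu$ on the $C^2$ maps $F:\mathbb R^n\to\mathbb R^n$ with a unique and regular root $\xi$, which has the following property. Let any schedule, any method on it and any starting vector be given, and put*

$$\lambda_0:=1,\qquad\lambda_{k+1}:=\lambda_k+\lambda_{k-h(k)} .$$

*Then for $\mu$-almost every $F$*

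$$|x(k)-\xi|\ \ge\ \lambda_k^{-16\lambda_k}\qquad\text{for all large }k.\tag{2}$$

*In particular $\mathcal O^*\le\liminf_k\lambda_k^{1/k}$.*

As usual for such bounds [3], [7], we perturb $F$ without changing the data. Here the perturbation changes one equation, and it depends only on variables whose derivatives in that equation are old. It has to vanish on a hyperplane through the latest points $y(k)$. We therefore keep track of the distance of $\xi$ from these hyperplanes.

**Proof:** The constants $c,C>0$ depend only on $n$ and on the choices made in (a).

*(a) The measure.* Let $A$ be the inverse of the Hilbert matrix. All square submatrices of $A^{-1}$ are nonsingular. Hence there is a $c_0>0$ such that

$$\max_{i\in\mathcal I}|v^TA^{-1}e_i|\ge2c_0\tag{3}$$

whenever $\mathcal I\subset\{1,\dots,n\}$, $\|v\|_2=1$, and $v$ has at most $\#\mathcal I$ nonzero components.

Let $\mathcal F$ be the convex set of maps $F(x)=Ax+f(x)$ with $\|f\|_{C^2(\mathbb R^n)}\le2\eta$. Fix $\eta>0$ small. By the contraction principle each $F\in\mathcal F$ then has a unique root $\xi(F)$, which is regular. Moreover, for $F,\tilde F\in\mathcal F$ and all $x$,

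$$|\xi(F)|\le1,\qquad\|F'(x)^{-1}-A^{-1}\|_2\le c_0,\qquad|\xi(F)-\xi(\tilde F)|\le C\sup|F-\tilde F| .\tag{4}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and has support in $(-2,2)$. For a nonempty $S\subset\{1,\dots,n\}$, a level $m\ge1$ and $z\in2^{-m}\mathbb Z^S$ with $|z|\le1$, put

$$u_0:=1,\qquad u_j:=2^m(x_j-z_j)\quad(j\in S),\qquad\chi_{S,m,z}(x):=\prod_{j\in S}\chi(u_j).$$

For $\alpha=(i,S,m,z,j)$ with $1\le i\le n$ and $j\in S\cup\{0\}$ define

$$\phi_\alpha(x):=\beta\,m^{-3}4^{-m}\,u_j\,\chi_{S,m,z}(x)\,e_i,\qquad F(x):=Ax+\sum_\alpha g_\alpha\phi_\alpha(x).$$

Here the $g_\alpha$ are independent standard normal variables, and $\beta>0$ is a small constant.

Let $\Omega$ be the event that every $|g_\alpha|$ is at most the level of $\alpha$. There are at most $C2^{mn}$ indices of level $m$, and $\sum_m2^{mn}e^{-m^2/2}<\infty$. So $P(\Omega)>0$, and almost surely only finitely many of these inequalities fail.

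We have $\|\phi_\alpha\|_{C^2}=O(\beta m^{-3})$, and the supports of one level have bounded overlap. Hence the series converges in $C^2$ almost surely. For small $\beta$ its sum has norm at most $\eta$ on $\Omega$. Let $\mu$ be the law of $F$ given $\Omega$.

Each scalar datum is a known number plus $\langle g,\zeta\rangle$, where $\zeta\in\ell^2$ is a Borel function of earlier data. Condition on one datum after the other (cf. [13, Ch. 6]). Given $\mathcal D_{k+1}$, the sequence $g$ is then Gaussian. Its mean lies in the span of the vectors $\zeta$ used so far, and its covariance is the projector onto their orthogonal complement. We use this in the following form.

> (G) Given $\mathcal D_{k+1}$, let $w\in\ell^2$ be a finitely supported unit vector such that adding $\sum w_\alpha\phi_\alpha$ to $F$ changes none of these data. Then $t:=\langle g,w\rangle$ is standard normal and independent of $g-tw$.

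*(b) Tests.* Fix $K\ge1$, and consider only the points which occur in the steps $0,\dots,K$. Put

$$\varepsilon:=\lambda_K^{-8},\qquad r_k:=\varepsilon^{2\lambda_k-1},\qquad r_{-1}:=1,\qquad h(-1):=0 .$$

The $r_k$ decrease, and

$$r_{k+1}=\varepsilon\,r_k\,r_{k-h(k)}\qquad(k\ge-1).\tag{5}$$

The *tests of date* $k\le K$ are the following affine functions:

- the functions $x\mapsto x_j-y_j$, for every $j$ and every point $y$ of date $k$;
- if $h=h(k)\ge1$, for every $S$ with $\#S=h$, a function $q_{k,S}$ of the variables in $S$ which has $\|\nabla q_{k,S}\|_2=1$ and vanishes at $y(k-h+1),\dots,y(k)$.

The latter exist because $h$ points of $\mathbb R^S$ lie on a hyperplane. We select them in a Borel way. A test of date $k$ is determined by $\mathcal D_k$ and involves at most $\max\{1,h(k)\}$ variables. There are at most $C(K+1)$ tests in all.

Let $E_k$ be the event that $\Omega$ holds and that $|p(\xi)|\ge r_l$ for all $l\le k$ and all tests $p$ of date $l$. Thus $E_{-1}=\Omega$. We claim that for $-1\le k<K$ and every test $p$ of date $k+1$

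$$P\big(E_k\cap\{|p(\xi)|<r_{k+1}\}\big)\le C\varepsilon\,(\lambda_K\ln\lambda_K)^3 .\tag{6}$$

Suppose that this is proved. Summing over the tests and using $\lambda_K\ge K+1$, we get $P(\Omega\setminus E_K)\le CK^{-2}$. On $E_K$ we have $|x(K)-\xi|\ge r_K\ge\lambda_K^{-16\lambda_K}$. So (2) follows from the Borel-Cantelli lemma.

Almost every $F$ then satisfies (2) for all rational starting vectors at once, and these come arbitrarily close to $\xi$. Since $\ln\lambda_k\le k$, the bound on $\mathcal O^*$ follows. It remains to prove (6).

*(c) An invisible perturbation.* Put $h:=h(k)$ and $h':=\max\{1,h(k+1)\}$.

Suppose first that $h\ge1$. Then there are $h'$ rows each containing $h$ entries with $a_{ij}(k)\ge h$. For $h'\le h$ this follows from the definition of $h(k)$. For $h'>h$ it follows from that of $h(k+1)$, since ages grow by at most one per step. By (3), one of these rows, say row $i$, satisfies

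$$|\nabla p^TA^{-1}e_i|\ge2c_0 .\tag{7}$$

Let $S$ be the set of columns of $h$ such entries in row $i$, and put $q:=q_{k,S}$.

If $h=0$, take any $i$ with (7), and put $S:=\{1\}$ and $q:\equiv1$. In both cases $i,S,q$ are determined by $\mathcal D_{k+1}$, and $|q(\xi)|\ge r_k$ on $E_k$.

Choose $\delta=2^{-m}$ with $r_{k-h}/6<\delta\le r_{k-h}/3$. Then $m\le C\lambda_K\ln\lambda_K$. For $z\in\delta\mathbb Z^n$ with $|z|\le1$ define the events

$$\begin{aligned}V_z&:=E_k\cap\{|p(\xi)|<r_{k+1},\ |\xi-z|\le\delta\},\\ N_z&:=\{|y_S-z_S|\ge2\delta\ \text{ for all points $y$ of date}\le k-h\}.\end{aligned}$$

The $V_z$ cover the event in (6). The event $N_z$ is determined by $\mathcal D_{k+1}$, and the tests of the first kind give $V_z\subset N_z$. Put

$$\nu:=\big(q(z)^2+\delta^2\|\nabla q\|_2^2\big)^{1/2},\qquad\psi:=\beta\,m^{-3}\delta^2\,\nu^{-1}q\,\chi_{S,m,z_S}.$$

Since $q=q(z)+\delta\sum_{j\in S}(\partial_jq)\,u_j$, we have $\psi e_i=\sum w_\alpha\phi_\alpha$ for a unit vector $w$. It has at most $n+1$ nonzero components, all of level $m$.

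On $N_z$, adding $\psi e_i$ to $F$ changes no datum of the steps $0,\dots,k$, for the following reasons.

- The function $\psi$ vanishes near every point of date at most $k-h$.
- Its factor $q$ vanishes at the remaining points $y(k-h+1),\dots,y(k)$.
- For $j\in S$, the derivative $\partial_jF_i$ has been evaluated only at points of date at most $k-h$.
- For $j\notin S$ we have $\partial_j\psi\equiv0$, and the other rows are not changed.

Now let $|x-z|\le\delta$ and $|q(x)|\ge r_k$. Then $\chi_{S,m,z_S}(x)=1$ and $\nu\le|q(x)|+C\delta$. As $r_k\le r_{k-h}<6\delta$, this gives $|q(x)|/\nu\ge c\,r_k/\delta$. Therefore

$$|\psi(x)|\ge c\,m^{-3}\,r_k\,r_{k-h}.\tag{8}$$

*(d) Moving the root.* Condition on a value of $\mathcal D_{k+1}$ in $N_z$ and on $g-tw$. By (G), $t$ is standard normal. The tests of date at most $k+1$ are now fixed, and $F=F_t:=F_0+t\psi e_i$.

The $t$ with $F_t\in\mathcal F$ form an interval. On it the root $\xi(t)$ satisfies

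$$\frac{d}{dt}\,p(\xi(t))=-\big(\nabla p^TF_t'(\xi(t))^{-1}e_i\big)\,\psi(\xi(t)).$$

By (4) and (7), the first factor has constant sign and modulus at least $c_0$. If $\psi(\xi(t))=0$ for one $t$, then this $\xi(t)$ is a root of every $F_t$. So the second factor vanishes identically or nowhere, and $p(\xi(t))$ is monotone.

For those $t$ for which $V_z$ occurs, (8) applies at $x=\xi(t)$, and $|p(\xi(t))|<r_{k+1}$. By monotonicity and (5), these $t$ form a set of Lebesgue measure at most $Cm^3\varepsilon$.

Suppose that this set contains some $t_0$. Since $V_z\subset\Omega$, we have $|t_0|\le\sqrt{n+1}\,m$. For $|t|\le1$ it follows that

$$\|F_t-F_{t_0}\|_{C^2}=O(\beta),\qquad\sup|F_t-F_{t_0}|=O(\beta\delta^2),$$

with constants independent of $\beta$. If $\beta$ was chosen small enough, then $F_t\in\mathcal F$ and, by (4), $|\xi(t)-z|\le2\delta$ for all $|t|\le1$. This range of $t$ has probability greater than $\frac12$.

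Whether or not $t_0$ exists, the conditional probability of $V_z$ is thus at most $Cm^3\varepsilon$ times that of the event $\{F\in\mathcal F,\ |\xi-z|\le2\delta\}$. Integration gives

$$P(V_z)\le Cm^3\varepsilon\;P(F\in\mathcal F,\ |\xi-z|\le2\delta).$$

At most $5^n$ of the events on the right occur together. Summation over $z$ proves (6). □

The measure $\mu$ depends neither on the method nor on the schedule. By Fubini's theorem, (2) therefore also covers randomized methods and random schedules which are independent of $F$, provided the method depends measurably on these random inputs.

We turn to the two algorithms.

**Theorem 3.2** *For every schedule and all integers $L,b\ge0$ and $\ell\ge1$:*

(i) $\mathcal O_{NS}\ge\rho_L^{\,\operatorname{dens}\{k\,:\,d(k)\le L\}}$.

(ii) $\mathcal O_{NS}\le\rho_L\,2^{\operatorname{dens}\{k\,:\,d(k)<L\}}$.

(iii) *If $\theta:=\operatorname{dens}\{k:k\text{ is }(L,b)\text{-fresh}\}$ is positive, then the order of Algorithm 2 is at least*

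$$(\ell+1)^{\theta/(L+b+2\ell)} .$$

**Proof:** Put $A:=F'(\xi)$ and $\epsilon_k:=|x(k)-\xi|$.

(i): Let $R_k:=\|I-X(k)A\|$. We have

$$I-X(k+1)A=(I-X(k)A)^2+X(k)(B(k)-A)X(k)A .$$

As long as $R_k,R_{k+1}\le1$ and the iterates stay near $\xi$, there is hence a constant $C$ with $R_0\le C\epsilon_0$ and

$$R_{k+1}\le R_k^2+C\max_{k-d(k)\le l\le k}\epsilon_l,\qquad\epsilon_{k+1}\le(R_{k+1}+C\epsilon_k)\,\epsilon_k .\tag{9}$$

Write $\rho:=\rho_L$, and let $N(k)$ count the $l<k$ with $d(l)\le L$. Since $l-d(l)$ is nondecreasing, every $l\le k$ with $d(l)\le L$ satisfies $l\le k-d(k)+L$. Therefore

$$N(k-d(k))\ge N(k+1)-L-1 .\tag{10}$$

Fix $\omega\in(0,1)$ and put $\omega_j:=\omega^{\rho^j}$ for $j\in\mathbb Z$. Then $\omega_j^2\le\omega_{j+1}\le\omega_j$ and $\omega_j\,\omega_{j-L}=\omega_{j+1}$. We show by induction that

$$C\epsilon_k\le\tfrac14\,\omega_{N(k)},\qquad R_k\le\tfrac12\,\omega_{N(k)-L-1}.\tag{11}$$

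This holds for $k=0$ if $\epsilon_0$ is small. If it holds up to $k$, then (9) and (10) give the bound for $R_{k+1}$, and also

$$\epsilon_{k+1}\le\tfrac34\,\omega_{N(k+1)-L-1}\,\epsilon_k .\tag{12}$$

This yields the bound for $\epsilon_{k+1}$, both if $N(k+1)=N(k)$ and if $N(k+1)=N(k)+1$. Now (12) gives convergence, and (11) gives the order.

(ii): Let $\mathbf 1$ be the vector of ones, and take

$$F(x):=Ax+\tfrac12(\mathbf 1^Tx)^2\,\mathbf 1,\qquad A:=(n+1)I-\mathbf 1\mathbf 1^T .$$

Then $\xi=0$ is regular, and $A^{-1}=(I+\mathbf 1\mathbf 1^T)/(n+1)$ is positive. Start from a small positive $x(0)$. By (11) and (12) with small $\omega$, all entries of all $X(k)$ exceed a positive constant, and $\epsilon_{k+1}\le\epsilon_k/n$.

Put $u_k:=\mathbf 1^Tx(k)$ and $Q_k:=I-X(k)B(k)$. Then $B(k)_{ij}=A_{ij}+u_{s_{ij}(k)}$ and $Q_0=0$. With $\Delta(k)_{ij}:=u_{s_{ij}(k)}-u_k/2$ we have

$$x(k+1)=Q_k^2\,x(k)+X(k+1)\Delta(k)\,x(k),$$

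$$Q_{k+1}=Q_k^2+X(k+1)\big(B(k)-B(k+1)\big).$$

By induction $x(k)>0$, the $u_k$ decrease, and $Q_k\ge0$ entrywise. Here we use $u_{k+1}\le n\epsilon_{k+1}\le\epsilon_k\le u_k$.

The matrix $\Delta(k)$ is positive, and one of its entries is at least $u_{k-d(k)}/2$. For $v_k:=\min_ix_i(k)$ we get $v_{k+1}\ge c\,v_k\,v_{k-d(k)}$. Hence $-\ln(cv_k)$ is at most a constant multiple of the sequence of Lemma 2.2 with $m(k)=d(k)$. This proves (ii).

(iii): Consider one cycle and put $\epsilon:=|x-\xi|$. Assume that all approximations so far have error at most $\epsilon_0$, which is small. Then $\sigma=O(\epsilon)$, so $D(v)=Av+O(\epsilon)$ for bounded $v$.

The entries of $B(k_1)$ which are not old were evaluated at $x$. Consequently the rows of $\hat B-A$ which are not heavy are $O(\epsilon)$. The heavy ones are $O(\epsilon_0)$. Thus $X$ exists and is bounded. Listing the heavy indices first, we obtain from $AX=I+(A-\hat B)X$ that

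$$AX=\begin{pmatrix}M_1&M_2\\0&I\end{pmatrix}+O(\epsilon),\qquad T=\begin{pmatrix}M_1&0\\0&I\end{pmatrix}+O(\epsilon),$$

where $M_1=I+O(\epsilon_0)$ and $M_2=O(\epsilon_0)$. Hence $Y$ is bounded, and

$$I-AY=Z+O(\epsilon),\qquad Z:=\begin{pmatrix}0&-M_2\\0&0\end{pmatrix},\qquad Z^2=0 .$$

All $z_l$ lie within $O(\epsilon)$ of $\xi$, so $F(z_{l+1})=(Z+O(\epsilon))F(z_l)$. The product of two such factors is $O(\epsilon)$. Therefore $|z_{2\ell}-\xi|\le C\epsilon^{\ell+1}$.

For small $\epsilon_0$ the errors thus decrease, and after $N$ cycles $-\ln\epsilon\ge c(\ell+1)^N$. A cycle contains at most $L+b+2\ell$ fresh steps, because the steps $k$ with $k_0+L\le k<k_1$ are not fresh. So at least $(\theta-o(1))k/(L+b+2\ell)$ cycles are completed by step $k$. □

We speak of *constant delays* $a_{ij}\in\mathbb N_0\cup\{\infty\}$ if $s_{ij}(k)=\max\{0,k-a_{ij}\}$. If they depend only on the row, Algorithm 2 is asymptotically optimal. This needs a second lower bound.

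**Theorem 3.3** *Let the delays be constant, with $a_{ij}=a_i$, and let*

$$\tau:=\min_{L\ge0}\big(L+\#\{i:a_i>L\}\big)\ge1 .$$

*Then*

$$\max_{\ell\ge1}\frac{\ln(\ell+1)}{\tau+2\ell}\ \le\ \ln\mathcal O^*\ \le\ \frac{\ln(\tau+1)}{\tau}.$$

*Hence $\ln\mathcal O^*\sim(\ln\tau)/\tau$ as $\tau\to\infty$.*

**Proof:** The left inequality is Theorem 3.2(iii) with the minimizing $L$ and $b=\tau-L$. For the asymptotics take $\ell=\lceil\tau/\ln\tau\rceil$.

For the right inequality we use a resisting oracle in the sense of [7]. We have $\tau\le n$, and $\#\{i:a_i\ge q\}\ge\tau-q+1$ for $q\ge 1$. So we can number the rows such that $a_q\ge q$ for $q=1,\dots,\tau$. Lowering delays only enlarges the class of methods, so we may assume that all $a_i\le n$. There are then at most $C$ points of each date, where constants now depend only on $n$.

Fix a method and $x(0)$. We construct maps $F_N$ with roots $\xi_N$, and Euclidean balls $U_N$ about $\xi_N$ of radius $r_N$, such that

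- $F_N$ is affine on $U_N$, and $F_N'=I+O(r_0)$ everywhere;
- when the method is run on $F_N$, no point of date at most $N\tau$ lies in $U_N$.

Start with $F_0(x):=x-\xi_0$, where $\xi_0$ is as close to $x(0)$ as we like but is not a point of date $0$. Take $r_0$ small.

Given $F_N$, put $r:=r_N$, $k_0:=N\tau$, $u:=(x-\xi_N)/r$ and $\hat u:=(1,u^T)^T$. Let $\chi(u)$ now be a smooth function with support in the open unit ball, equal to $1$ for $\|u\|_2\le\frac12$. For an $n\times(n+1)$ matrix $M$ whose rows have length at most one, put

$$F^M:=F_N+r^2\chi(u)M\hat u,\qquad G:=\big(0,\ F_N'(\xi_N)\big)+rM .$$

For $\|u\|_2\le\frac12$ we have $F^M=rG\hat u$. The root of $F^M$ has $u=O(r)$.

Begin with $M=0$, and do the following for $q=1,\dots,\tau-1$. Run the method on the present $F^M$ until it names $y(k_0+q)$. Choose a unit vector $v_q\perp v_1,\dots,v_{q-1}$ such that the vector $\hat u$ of this point lies in $W_q:=\operatorname{span}(v_1,\dots,v_q)$. Set row $q$ of $M$ equal to $\pm v_q^T$.

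This does not change the data of the steps before $k_0+q$. Indeed, the change vanishes near all points of date at most $k_0$, and at $y(k_0+1),\dots,y(k_0+q-1)$. Moreover $a_q\ge q$, so the derivatives of equation $q$ have been evaluated only at points of date at most $k_0$.

Let $\Delta_q$ be the leading $q\times q$ minor of $(Gv_1,\dots,Gv_q)$, with $\Delta_0:=1$. The new row adds $\pm r$ to the entry $(q,q)$ of this matrix and changes no other entry. We choose the sign so that $|\Delta_q|\ge r|\Delta_{q-1}|$.

In the end $|\Delta_{\tau-1}|\ge r^{\tau-1}$. As $G$ is bounded, $\|Gv\|_2\ge c\,r^{\tau-1}\|v\|_2$ for $v\in W_{\tau-1}$, where $W_0:=\{0\}$. The present root $u^*$ satisfies $G\hat u^*=0$ and $\|\hat u^*\|_2\ge1$. So $\hat u^*$ has distance at least $c\,r^{\tau-1}$ from $W_{\tau-1}$. Choose a unit vector $v_\tau\perp W_{\tau-1}$ with $v_\tau^T\hat u^*\ge c\,r^{\tau-1}$, and set row $\tau$ of $M$ equal to $t\,v_\tau^T$, where $0\le t\le1$.

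As before, the data of the steps before $k_0+\tau$ do not depend on $t$. Hence neither do the points of date at most $k_0+\tau$. Only one equation varies with $t$, so the root moves continuously along a line. For $t=1$ we have $\|G\hat u^*\|_2\ge c\,r^\tau$. In the variable $x$, the root therefore covers a segment of length at least $c\,r^{\tau+1}$.

Choose $t$ such that the root is farther than $r_{N+1}:=c'r^{\tau+1}$ from the boundedly many points of dates $k_0+1,\dots,k_0+\tau$. Let $F_{N+1}$ be the resulting map. Then $U_{N+1}\subset\{\|u\|_2\le\frac12\}$ and $F_{N+1}'-F_N'=O(r_N)$. Since $\sum r_N=O(r_0)$, the construction continues.

The second derivatives of the increments $F_{N+1}-F_N$ are uniformly bounded and are nonzero only on disjoint shells. So $F_N$ converges in $C^1$ to a map $F$ with $F'=I+O(r_0)$, whose Jacobian has Lipschitz constant at most $C$. Its root $\xi=\lim\xi_N$ is as close to $x(0)$ as we like.

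Since $F-F_N$ is supported in $U_N$, the method produces the same $x(N\tau)$ for both maps. Thus $\|x(N\tau)-\xi\|_2\ge r_N/2$. Finally $-\ln r_N=O((\tau+1)^N)$, so the order is at most $(\tau+1)^{1/\tau}$. □

**Corollary 3.4**

(i) *For any schedule and $L\ge1$ put $\theta_L:=\operatorname{dens}\{k:h(k)\le L\}$. Then*

$$\theta_L\,\frac{\ln(L+1)}{4L}\ \le\ \ln\mathcal O^*\ \le\ \ln\rho_{L+1}+\theta_L\ln2 .$$

*So on a family of schedules, of any dimensions, $\mathcal O^*$ is bounded away from $1$ if and only if $\theta_L$ is bounded away from $0$ for some $L$.*

(ii) *For constant delays let $d:=\max a_{ij}$, and let $h$ be the value of $h(k)$ for $k\ge n$. Then $\mathcal O_{NS}=\rho_d$ and*

$$\big(\tfrac12-o(1)\big)\ln\rho_h\ \le\ \ln\mathcal O^*\ \le\ \ln\rho_h ,$$

*where $o(1)\to0$ as $h\to\infty$, uniformly in $n$. Neither constant can be improved. If all delays equal $d\le n$, then $\mathcal O_{NS}=\mathcal O^*$.*

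**Proof:** The upper bounds for $\mathcal O^*$ follow from Theorem 3.1 and Lemma 2.2. The lower bounds follow from Theorem 3.2(iii). Take $b=\ell=L$ for (i), and $L=b=h$, $\ell=\lceil h/\ln h\rceil$ for (ii). The equivalence in (i) holds because $\rho_L\to1$. Theorem 3.2(i) and (ii) give $\mathcal O_{NS}=\rho_d$.

If all delays equal $d\le n$, then $h=d$, so $\mathcal O_{NS}=\mathcal O^*=\rho_h$. For the other constant let $n\ge2h$, give $h$ rows the delay $2h$, and give the others the delay $h$. The delay index is $h$, while $\tau=2h$. Theorem 3.3 yields $\ln\mathcal O^*\sim\frac12\ln\rho_h$. □

Finally we give each derivative to its own processor with random running times. Let $a(k)$ be a stationary mixing process with values in $\mathbb N_0$ and $a(k+1)\le a(k)+1$, whose law does not depend on $n$. Put $\pi(L):=P(a(0)\ge L)$. Take $n^2$ independent copies $\tilde a_{ij}$, and let

$$s_{ij}(k):=\max\{0,\,k-\tilde a_{ij}(k)\}.$$

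Processors in their steady state, with independent geometric running times, are an example of case (i) below.

**Corollary 3.5** *The following hold almost surely, with deterministic error terms as $n\to\infty$. Here $\alpha,\gamma>0$.*

(i) *If $\ln\pi(L)\sim-\gamma L$, then*

$$\ln\mathcal O^*\sim\gamma\,\frac{\ln\ln n}{\ln n},\qquad\ln\mathcal O_{NS}\sim\frac\gamma2\,\frac{\ln\ln n}{\ln n}.$$

(ii) *If $\pi(L)\sim\gamma L^{-\alpha}$, then*

$$\ln\mathcal O^*\sim\frac{\ln n}{(1+\alpha)(\gamma n)^{1/(1+\alpha)}},\qquad\ln\mathcal O_{NS}=n^{-2/\alpha+o(1)} .$$

**Proof:** The joint process is mixing, hence ergodic. The truncation at $0$ affects only finitely many steps, since $k-\tilde a_{ij}(k)$ is nondecreasing and almost surely unbounded. So each density above almost surely equals the corresponding stationary probability.

Put $H:=(\ln n)/\gamma$ in case (i) and $H:=(\gamma n)^{1/(1+\alpha)}$ in case (ii). We have to show that $\ln\mathcal O^*\sim(\ln H)/H$. The number $Z_L$ of entries of age at least $L$ in a row is binomial with mean $n\pi(L)$, and the rows are independent. Fix a small $\delta>0$.

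For $L=\lfloor(1-\delta)H\rfloor$ and large $n$, the mean is at least $H$. By Chebyshev's inequality $P(Z_L\ge L)\to1$. As $L=o(n)$, Hoeffding's inequality shows that the delay index is below $L$ with probability at most $e^{-cn}$. Theorem 3.1 and Lemma 2.2 give $\ln\mathcal O^*\le\ln\rho_L+e^{-cn}$.

Now let $L=\lceil(1+\delta)H\rceil$. In case (i) the mean is $n^{-\delta+o(1)}$, so $P(Z_L>L)\le(n\pi(L))^L=o(1/n)$. In case (ii) the mean is at most $H$, and Chernoff's bound gives $P(Z_L>L)\le e^{-\delta^2H/3}=o(1/n)$. Hence a step is $(L,0)$-fresh with probability $1-o(1)$. Theorem 3.2(iii) with $b=0$ and $\ell=\lceil L/\ln L\rceil$ gives $\ln\mathcal O^*\ge(1-o(1))(\ln L)/L$.

For Algorithm 1, the largest delay is below $L$ with probability $(1-\pi(L))^{n^2}$. Take $L_\pm:=\lceil(2\pm\delta)H\rceil$ in case (i), and $L_\pm:=\lceil n^{2/\alpha\pm\delta}\rceil$ in case (ii). This probability tends to $1$ for $L_+$, and is at most $\exp(-n^c)$ for $L_-$ and some $c>0$. By Theorem 3.2(i) and (ii),

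$$(1-o(1))\ln\rho_{L_+}\le\ln\mathcal O_{NS}\le(1+o(1))\ln\rho_{L_-}.$$

Letting $\delta\to0$ completes the proof. □

**Remark:** The lower bounds apply to all of Pott's iterations built on (1), including those which update $x$ and $X$ componentwise. The algorithms which meet the bounds update $x$ and $X$ as a whole, and Algorithm 2 solves linear systems, whose cost we have not counted. The hard maps are only $C^2$ in Theorem 3.1, and have only a Lipschitz Jacobian in Theorem 3.3. For smoother maps, memory can raise the order [3], and we claim nothing about them. For a general matrix of constant delays, the exact factor between $\frac12$ and $1$ in Corollary 3.4(ii) remains open.

## References

[1] G.M. Baudet. *Asynchronous iterative methods for multiprocessors*. J. Assoc. Comput. Mach., 25(2): 226-244. 1978.

[2] A. Bojańczyk. *Optimal asynchronous Newton method for the solution of nonlinear equations*. J. Assoc. Comput. Mach., 31(4): 792-803. 1984.

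[3] R. Brent, S. Winograd, and P. Wolfe. *Optimal iterative processes for root-finding*. Numer. Math., 20: 327-341. 1973.

[4] E.M. Chayti and M. Jaggi. *Second-order optimization with asynchronous curvature*. arXiv:2510.15714. 2025.

[5] H.-P. Helfrich. *Ein modifiziertes Newton'sches Verfahren*. ISNM, 12: 61-70. 1967.

[6] H.T. Kung. *Synchronized and asynchronous parallel algorithms for multiprocessors*. In J.F. Traub (ed.), Algorithms and Complexity, 153-200. Academic Press. 1976.

[7] A.S. Nemirovsky and D.B. Yudin. *Problem complexity and method efficiency in optimization*. Wiley. 1983.

[8] G.N. Newsam and J.D. Ramsdell. *Estimation of sparse Jacobian matrices*. SIAM J. Alg. Disc. Meth., 4(3): 404-418. 1983.

[9] J.M. Ortega and W.C. Rheinboldt. *Iterative solution of nonlinear equations in several variables*. Academic Press. 1970.

[10] M. Pott. *On asynchronous Newton-Schulz type methods*. Preprint, Sonderforschungsbereich 343, Universität Bielefeld.

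[11] G. Schulz. *Iterative Berechnung der reziproken Matrix*. Z. angew. Math. Mech., 13(1): 57-59. 1933.

[12] V.E. Shamanskii. *A modification of Newton's method*. Ukrainian Math. J., 19: 118-122. 1967.

[13] J.F. Traub, G.W. Wasilkowski, and H. Woźniakowski. *Information-based complexity*. Academic Press. 1988.

[14] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*. arXiv:1805.10222. 2018.

[15] Z. Zhou, Z. Liu, C. Liu, and L. Luo. *Incremental Gauss-Newton methods with superlinear convergence rates*. arXiv:2407.03195. 2024.
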